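# A Sharp Computational Threshold for the Nonnegative Restricted Isometry Constant in Sparse Nonnegative Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse nonnegative recovery (SNR) asks for the sparsest nonnegative solution of a linear system in $n$ unknowns. We show that its complexity jumps when the nonnegative restricted isometry constant $\delta^+$ passes $1/3$. For every $\delta<1/3$, the linear program relaxation recovers $k$-sparse solutions if $\delta^+_{tk}\le\delta$, where $t$ depends only on $\delta$. For every $\delta>1/3$, SNR is NP-hard to approximate within $n^{1-\varepsilon}$, even if $\delta^+_n\le\delta$. Under the Exponential Time Hypothesis this factor rises to $n/2^{O((\log\log n)^2)}$. Under $\delta_n^+\le1/3$, the ratio $\sqrt n+1$ is attainable and $n^{1/2-\varepsilon}$ is NP-hard. Finally, unless NP = RP, recovery remains hard under $\delta^+_{tk}\le 1/3-n^{-\varepsilon}$ for every fixed $t$ and $\varepsilon>0$. In particular, the uniqueness condition of Qin, Xiu, Kong, and Li does not make SNR tractable.

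## 1. Introduction

A compressive sensing microarray estimates the concentrations of $n$ DNA targets from the intensities of $m$ spots, each of which responds to many targets [1]. Concentrations are nonnegative, and few targets are present in a sample. Writing $A\in\mathbb R^{m\times n}$ for the responses and $b$ for the intensities, one arrives at *sparse nonnegative recovery* (SNR),

$$\min\|x\|_0\quad\text{s.t. } Ax=b,\ x\ge0, \tag{$P_0$}$$

and at its linear program relaxation,

$$\min\|x\|_1\quad\text{s.t. } Ax=b,\ x\ge0. \tag{$P_1$}$$

Problem $(P_0)$ is NP-hard [3]. Donoho and Tanner [4] described the success of $(P_1)$ through neighborly polytopes. Qin et al. [2] introduced constants that test $A$ on nonnegative vectors only. The nonnegative restricted isometry constant $\delta_k^+$ and orthogonality constant $\theta^+_{k,k'}$ are the least numbers with

$$\big|\|Ax\|^2-\|x\|^2\big|\le\delta^+_k\|x\|^2,\qquad |\langle Ax,Ay\rangle|\le\theta^+_{k,k'}\|x\|\|y\|$$

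for all disjointly supported $x,y\ge0$ with $\|x\|_0\le k$ and $\|y\|_0\le k'$. Dropping the sign restrictions gives the usual constants $\delta_k$ and $\theta_{k,k'}$.

They proved that a feasible point with $k$ nonzero entries is the unique solution of $(P_0)$ if

$$\delta_k^++\theta^+_{k,k}<1, \tag{1}$$

and that $(P_1)$ finds it if $\delta^+_{2k}+(\sqrt2+1)\theta^+_{k,2k}<1$. They suggested that the new constants admit more matrices than the usual ones. They also asked how to tell whether a given extreme point solves $(P_0)$.

For the usual constants, Cai and Zhang showed that $l_1$ minimization succeeds if $\delta_k+\theta_{k,k}<1$ [5], or if $\delta_{tk}<\sqrt{1-1/t}$ for some $t\ge4/3$ [6]. Their sharpness results concern $l_1$ minimization and identifiability, and give no computational lower bound.

For unrestricted matrices, Arora et al. [7] and Amaldi and Kann [8] excluded approximation factors of the form $2^{\log^{c}n}$, $c<1$, unless NP has quasipolynomial algorithms. Polynomial factors for closest vector and nearest codeword problems were obtained recently by direct reductions from 3SAT, in work of OpenAI and of Song; see [9]. Lin et al. [10] studied a condition number barrier for approximate sparse least squares.

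This paper asks what bounds on $\delta^+$ and $\theta^+$ can give to *any* polynomial-time algorithm. Fix $0<\delta<1$ and $\theta>0$, and put $\mu=\min\{3\delta,\ \delta+\theta\}$.

- If $\mu<1$, the bounds $\delta^+\le\delta$ and $\theta^+\le\theta$ at order $O_\mu(k)$ make $(P_1)$ exact (Proposition 5). This follows quickly from [6].
- If $\mu>1$, the same bounds at all orders leave $(P_0)$ NP-hard to approximate within $n^{1-\varepsilon}$. It is even NP-hard to tell whether a given extreme point is optimal or misses by this factor (Theorem 7). This answers the question of [2].
- Under $\delta_n^+\le1/3$, the optimal approximation exponent is $1/2$, unless P = NP (Theorem 8).
- Unless NP = RP, recovery is hard even when $\delta^+_{tk}\le1/3-n^{-\varepsilon}$, for any fixed $t$ and $\varepsilon>0$ (Theorem 11). Thus (1) admits intractable instances, although the same inequality for the usual constants makes $l_1$ minimization exact.

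Section 2 constructs feasible sets with a large sparsity gap, and Section 3 treats $(P_1)$. Section 4 deals with constants at and above $1/3$, and Section 5 with constants below it.

We use the following notation. The feasible set is $\mathcal S$, the optimal value is $v(P_0)$, and $e_j$ is the $j$th unit vector. Unmarked norms are Euclidean and logarithms are binary. We write $h=h^+-h^-$ with $h^\pm\ge0$ disjointly supported, and set

$$\psi(a)=a|a|,\qquad \Psi(h)=\sum_i\psi(h_i)=\|h^+\|^2-\|h^-\|^2 .$$

A *direction* of an affine space is a difference of two of its points. Inputs are rational. Matrices may have dependent rows and entries of both signs. The Exponential Time Hypothesis (ETH) is used in the form that 3SAT in $N$ variables has no $2^{o(N)}$-time algorithm.

## 2. Solution Property

Throughout, $\varphi$ is a 3-CNF formula in $N$ variables, where $N$ is a large power of two. It has at most $8N^3$ distinct clauses. Let $1\le d\le N$, and let $\mathbb F$ be the field with $N^{18}$ elements. We need two results of Guruswami et al. [11].

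**Lemma 1.** *The following maps exist and can be evaluated in time $N^{O(1)}$.*

(i) *Additive maps $H_\alpha:\mathbb F_2^N\to\mathbb F^d$, $\alpha\in\mathbb F$, such that $\mathbb E_\alpha|H_\alpha(S)|\ge(1-N^{-7})|S|$ whenever $|S|\le N^{9d}$.*

(ii) *A list of $N^{O(1)}$ maps $E_\sigma:\mathbb F^d\to\{1,\dots,N^d\}$ such that $\sum_\sigma|E_\sigma(S)|\ge N^d$ whenever $|S|\ge N^{2d}$.*

*Proof.* Identify strings with polynomials $f$ of degree less than $N$, and let $E$ be irreducible of degree $N$ over $\mathbb F$. By [11, Theorem 3.3], the maps $H_\alpha(f)=((f^{a^i}\bmod E)(\alpha))_{0\le i<d}$ satisfy

$$\sum_\alpha|H_\alpha(S)|\ge\big(|\mathbb F|-(N-1)(a-1)d\big)|S|\qquad(|S|\le a^d).$$

Take $a=N^9$. The maps are additive because $a$ is a power of two, as observed in [12].

For (ii), [11, Theorem 1.5] gives explicit extractors with logarithmic seed length and error $1/2$ that output half of the min-entropy. With min-entropy $2d\log N$, the images of $S$ under all seeds cover at least half of the range. List every seed twice. $\square$

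We introduce *labels* $\xi_j\in\mathbb F_2$ for $1\le j\le N$, and $y_{I,\alpha}\in\mathbb F^d$ for dyadic intervals $I\subset\{1,\dots,N\}$ and $\alpha\in\mathbb F$. Their relations are the clauses of $\varphi$ on the $\xi_j$, together with

$$y_{\{j\},\alpha}=H_\alpha(\xi_je_j),\qquad y_{I,\alpha}=y_{I',\alpha}+y_{I'',\alpha},$$

where $I',I''$ are the halves of $I$.

As in the Sherali–Adams relaxation [13], each nonempty set of at most five labels has a *table*. The table has one real entry for each assignment that satisfies all relations inside the set. The linear system $\mathcal T_d(\lambda)$ requires that every table sums to $\lambda$, and that the table of a subset is the corresponding marginal.

There are at most $N^{100}$ tables, each with at most $N^{90d}$ entries. A satisfying assignment of $\varphi$ gives a 0/1 solution of $\mathcal T_d(1)$ with one 1 in each table.

**Lemma 2.** *Suppose that $\varphi$ is unsatisfiable and $\lambda>0$. In every nonnegative solution of $\mathcal T_d(\lambda)$, the table of some single label $y_{I,\alpha}$ has more than $N^{9d}/4$ positive entries.*

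*Proof.* Normalize $\lambda=1$, so that any five labels have a well-defined joint distribution. Assume that every $y_{I,\alpha}$ takes at most $L=N^{9d}/4$ values. Put $\gamma=N^{-7}$, $r_0=0$, and $r_{i+1}=8r_i+\gamma$.

For each dyadic $I$ of length $2^i$, we construct a string $X_I$ that is supported on $I$, is a function of a single label, and satisfies

$$\mathbb E_\beta\Pr[H_\beta(X_I)\ne y_{I,\beta}]\le r_i,\qquad \Pr[(X_I)_j\ne\xi_j]\le r_i\quad(j\in I). \tag{2}$$

For $I=\{j\}$, take $X_I=\xi_je_j$. If $I$ has length $2^{i+1}$, put $Z=X_{I'}+X_{I''}$. This is a function of two labels. A union bound in the table of these two labels and $y_{I',\beta},y_{I'',\beta},y_{I,\beta}$ gives

$$\mathbb E_\beta\Pr[H_\beta(Z)\ne y_{I,\beta}]\le2r_i. \tag{3}$$

Let $\mathcal L$ consist of the strings $z$ supported on $I$ such that, for at least half of the $\beta$, the label $y_{I,\beta}$ takes the value $H_\beta(z)$ with positive probability. By (3), $\Pr[Z\notin\mathcal L]\le4r_i$. Moreover, $|\mathcal L|<4L$. Indeed, a subset $S$ of size $4L$ would have $\mathbb E_\beta|H_\beta(S)|\le L+|S|/2=3|S|/4$, contrary to Lemma 1.

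Let $D_\alpha(v)$ be the most likely value of $Z$ among the $z\in\mathcal L$ with $H_\alpha(z)=v$, or $0$ if there is none. With $\mathcal L_\tau=\{z\in\mathcal L:\Pr[Z=z]>\tau\}$, Lemma 1 gives

$$\mathbb E_\alpha\Pr[D_\alpha(H_\alpha(Z))=Z]\ge\int_0^1\mathbb E_\alpha|H_\alpha(\mathcal L_\tau)|\,d\tau\ge(1-\gamma)\Pr[Z\in\mathcal L].$$

Together with (3), this yields an $\alpha$ with $\Pr[D_\alpha(y_{I,\alpha})\ne Z]\le6r_i+\gamma$. Set $X_I=D_\alpha(y_{I,\alpha})$. Union bounds on at most four labels show that the two errors in (2) are at most $8r_i+\gamma$ and $7r_i+\gamma$. This completes the induction.

For the whole interval, the errors are at most $\gamma N^3$. Its string therefore violates each clause with probability at most $3\gamma N^3$. Since $24\gamma N^6<1$, some value of this string satisfies $\varphi$, a contradiction. $\square$

The system $\mathcal T_d$ is much larger than the support it forces. We remove this loss by composing it with itself, as in [7], but at geometrically decreasing scales.

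**Proposition 3.** *There is an absolute integer $C$ with the following property. For an integer $2\le u\le N$, put*

$$\Lambda=N^{C\lceil\log u\rceil},\qquad n_0=\Lambda N^u,\qquad s_0=\lfloor N^u/(2\log n_0)\rfloor .$$

*In time $n_0^{O(1)}$ one can construct an affine space $\mathcal A\subset\mathbb R^{n_0}$, on which the sum of the coordinates is a constant $K$, and an extreme point $\bar x$ of $\mathcal A\cap\mathbb R^{n_0}_+$ with $\|\bar x\|_0=s_0$, such that:*

(i) *if $\varphi$ is satisfiable, some nonnegative point of $\mathcal A$ has at most $\Lambda$ nonzero entries;*

(ii) *otherwise, every nonnegative point of $\mathcal A$ other than $\bar x$ has at least $N^u$ nonzero entries.*

*Proof.* For each label $y=y_{I,\alpha}$, each $\sigma$, and each $v\le N^d$, add to $\mathcal T_d(\lambda)$ an *output* variable, equal to the sum of the table of $y$ over $E_\sigma^{-1}(v)$. Call the result a *unit* of scale $d$ and mass $\lambda$.

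For an absolute constant $c$, a unit has at most $N^{c+90d}$ variables, of which at most $N^{c+d}$ are outputs. If $\varphi$ is satisfiable, it has a 0/1 solution of mass 1 with at most $N^c$ ones. Otherwise, by Lemmas 1 and 2, every nonnegative solution of positive mass has at least $N^d$ positive outputs.

Put $u_1=u$, $d_j=\lceil u_j/90\rceil$, and $u_{j+1}=u_j-d_j$, stopping at $u_{J+1}=0$. Then $J=O(\log u)$ and $\sum_jd_j=u$. Generation 1 is a single unit of scale $d_1$ whose mass $\lambda$ is left free. For $j<J$, each output of generation $j$ serves as the mass of a new unit of scale $d_{j+1}$. The number of variables in generation $j$ is at most

$$N^{c(j-1)+u-u_j}\cdot N^{c+90d_j}\le N^{u+cj+90}.$$

The equations force the sum of all variables to be $K\lambda$ for an integer $K>0$. Append $s_0$ variables, each equal to $K(1-\lambda)/s_0$. Then append variables fixed at zero to reach dimension $n_0$, which is possible for large $C$.

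The only nonnegative point with $\lambda=0$ is an extreme point $\bar x$ with $s_0$ nonzero entries. If $\varphi$ is satisfiable, there is a point with $\lambda=1$ and at most $JN^{cJ}\le\Lambda$ nonzero entries. If it is not, a nonnegative point with $\lambda>0$ has at least $N^{d_1+\dots+d_j}$ positive outputs in generation $j$, by induction on $j$. $\square$

## 3. Linear Program Relaxation

The value $1/3$ first appears when the two kinds of constants are compared.

**Lemma 4.** *One has $\theta^+_{k,k'}\le2\delta^+_{k+k'}$ and $\delta_s\le\min\{3\delta_s^+,\ \delta_s^++\theta^+_{s,s}\}$.*

*Proof.* Let $x,y\ge0$ be disjointly supported unit vectors with $\|x+y\|_0\le s$. Then

$$2|\langle Ax,Ay\rangle|=\big|\|A(x+y)\|^2-\|Ax\|^2-\|Ay\|^2\big|\le4\delta_s^+ .$$

This proves the first claim. For the second, expand $\|Az^+-Az^-\|^2$ for an $s$-sparse $z$, as in [2]. The cross term has absolute value at most $\min\{2\delta_s^+,\theta^+_{s,s}\}\|z\|^2$, because $2\|z^+\|\|z^-\|\le\|z\|^2$. $\square$

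**Proposition 5.** *Let $\mu=\min\{3\delta,\delta+\theta\}<1$, and let $t>1/(1-\mu^2)$ be an integer. If $\delta^+_{tk}\le\delta$ and $\theta^+_{tk,tk}\le\theta$, then any $k$-sparse feasible point is the unique solution of both $(P_0)$ and $(P_1)$.*

*Proof.* We have $t\ge2$, and Lemma 4 gives $\delta_{tk}\le\mu<\sqrt{1-1/t}$. By [6, Theorem 1.1], every $k$-sparse $x$ is then the unique minimizer of $\|z\|_1$ subject to $Az=Ax$. Also $\delta_{2k}<1$, so there is no second $k$-sparse solution. $\square$

When $\delta<1/3$, the same proof works with $\mu=3\delta$ and no assumption on $\theta^+$.

## 4. Nonnegative Restricted Property at and above the Threshold

The next lemma reduces the design of a matrix to the design of its null space.

**Lemma 6.** *Let $\mathcal A\subset\mathbb R^n$ be a rational affine space and let $\sigma>0$ be rational. One can compute in polynomial time a system $Ax=b$ with solution set $\mathcal A$ and $\theta^+_{n,n}\le\sigma/2$. If*

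$$\|(h^+)_I\|^2\le\rho\|h\|^2$$

*for all directions $h$ of $\mathcal A$ and all $|I|\le s$, then $\delta_s^+\le\max\{\sigma-1,\ 1-\sigma(1-\rho)\}$.*

*Proof.* Let $\Pi$ be the orthogonal projection whose kernel is the direction space. It is rational. Write $\sigma=p/q=pq/q^2$ as a sum of rational squares, using the binary expansion of $pq$. Stacking the corresponding multiples of $\Pi$ gives $A$ with $A^TA=\sigma\Pi$. Put $b=Ax_0$ for some $x_0\in\mathcal A$.

For orthogonal $x,y$, we have $|\langle x,\Pi y\rangle|=|\langle x,(\Pi-\tfrac12\mathrm{Id})y\rangle|\le\|x\|\|y\|/2$.

If $x\ge0$ is supported on $I$ with $|I|\le s$, then $h=x-\Pi x$ satisfies

$$\|h\|^2=\langle h,x\rangle\le\|(h^+)_I\|\|x\|\le\sqrt\rho\,\|h\|\|x\|.$$

Hence $(1-\rho)\|x\|^2\le\|\Pi x\|^2\le\|x\|^2$. $\square$

**Theorem 7.** *Fix $0<\delta<1$ and $\theta>0$ with $\min\{3\delta,\delta+\theta\}>1$. Consider instances with $\delta_n^+\le\delta$ and $\theta^+_{n,n}\le\theta$, given together with an extreme point $\bar x$ of $\mathcal S$ with $\|\bar x\|_0\ge n/f(n)$. The task is to distinguish between*

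$$\text{“$\bar x$ is the unique solution of $(P_0)$”}\qquad\text{and}\qquad v(P_0)\le f(n).$$

(i) *For every $\varepsilon\in(0,1/2)$, the task is NP-hard with $f(n)=n^\varepsilon$.*

(ii) *Under ETH, it has no polynomial-time algorithm with $f(n)=2^{C'(\log\log n)^2}$, where $C'$ is an absolute constant.*

*In each case, the same hardness holds for approximating $v(P_0)$ within any factor below $n/f(n)^2$.*

*Proof.* By hypothesis, there is a rational $\sigma$ with $2(1-\delta)<\sigma\le\min\{1+\delta,2\theta\}$. Choose a rational $\tau>0$ with $\sigma(\tfrac12-\tau)\ge1-\delta$.

Take $\mathcal A$ from Proposition 3, and place its $n_0$ coordinates at the leaves of a complete binary tree. For each of the $n=2n_0-2$ nodes $v$ other than the root, define

$$\Phi(x)_v=\tau^{\operatorname{depth}(v)}\sum_{\text{leaves }i\text{ under }v}x_i .$$

The linear map $\Phi$ is injective, and $\Phi(x)\ge0$ exactly when $x\ge0$. Also $\|x\|_0\le\|\Phi(x)\|_0\le\|x\|_0\log n_0$.

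Let $h$ be a direction of $\Phi(\mathcal A)$ and put $h_{\rm root}=0$. The coordinate sum is constant on $\mathcal A$, so the children $v',v''$ of every internal node $v$ satisfy $h_{v'}+h_{v''}=\tau h_v$. Since $|\psi(a)+\psi(b)|\le|a+b|(|a|+|b|)$, we get

$$|\Psi(h)|\le\tau\sum_v|h_v|\big(|h_{v'}|+|h_{v''}|\big)\le\sqrt2\,\tau\|h\|^2 .$$

Thus $\|h^+\|^2\le(\tfrac12+\tau)\|h\|^2$. Lemma 6 now describes $\Phi(\mathcal A)$ by a system with the required constants.

The image of the extreme point in Proposition 3 is extreme, and it has between $s_0$ and $N^u/2$ nonzero entries. It is therefore the unique solution if $\varphi$ is unsatisfiable. If $\varphi$ is satisfiable, then $v(P_0)\le\Lambda\log n_0$. Since $s_0\ge n/(8\Lambda\log n_0)$, any $f(n)\ge8\Lambda\log n_0$ is admissible.

For (i), take $u$ to be a constant with $C\lceil\log u\rceil/u<\varepsilon$. For (ii), take $u=\lceil\sqrt N\rceil$. Then $n=2^{\Theta(\sqrt N\log N)}$ and $8\Lambda\log n_0=2^{O((\log\log n)^2)}$. A polynomial-time algorithm would decide $\varphi$ in time $2^{o(N)}$. $\square$

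At the threshold itself an intermediate exponent appears.

**Theorem 8.** *Consider feasible instances with $\delta_n^+\le1/3$, and write $k=v(P_0)$.*

(i) *A feasible point with at most $k^2+k$ nonzero entries can be found in polynomial time. Its approximation ratio is at most $\sqrt n+1$.*

(ii) *For every $\varepsilon\in(0,1/2)$, approximation within $n^{1/2-\varepsilon}$ is NP-hard.*

*Proof.* (i) If $Ah=0$, then $Ah^+=Ah^-$, and so

$$\tfrac83\max\{\|h^+\|^2,\|h^-\|^2\}\le\|A(h^++h^-)\|^2\le\tfrac43\big(\|h^+\|^2+\|h^-\|^2\big).$$

Hence $\Psi$ vanishes on $\ker A$.

Compute the affine hull of $\mathcal S$ by linear programming, and discard the coordinates that vanish on it. Put two remaining coordinates in the same *group* if they are proportional on $\mathcal S$. Find the least integer $\tau\ge0$ such that some feasible point vanishes on all groups of size greater than $\tau$, and return such a point.

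Let $x^*$ be optimal. It vanishes on every group of size greater than $k$, so $\tau\le k$. It remains to show that at most $k$ groups vanish at $x^*$.

Regard the coordinates as linear forms on the direction space of the affine hull. A group vanishing at $x^*$ corresponds to a nonzero form $l$, and distinct such groups give nonproportional forms. We claim that some coordinate has a form that is a negative multiple of $l$. Otherwise, near a generic point of the hyperplane $l=0$, the function $\Psi$ would be a positive multiple of $\psi(l)$ plus a polynomial. It would not be twice differentiable there, although it is identically zero.

Such a coordinate is positive at $x^*$, since it decreases along some feasible direction. Distinct groups give distinct coordinates, so there are at most $k$ groups. The returned point therefore has at most $k+k\tau\le k+k^2$ nonzero entries. Its ratio is at most $\min\{k+1,n/k\}\le\sqrt n+1$.

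(ii) Use Proposition 3 with a large constant $u$, and choose a perfect square $W\in[n_0,4n_0]$. Replace each $x_i$ by $W$ copies of $x_i/\sqrt W$ and one copy of $K-x_i$. This preserves the set of nonnegative points, and every direction of the image has $\Psi=0$. Lemma 6 with $\rho=1/2$ and $\sigma=4/3$ gives $\delta_n^+\le1/3$, where $n\le5n_0^2$.

The optimal value is at most $2W\Lambda$ if $\varphi$ is satisfiable, and at least $Ws_0$ otherwise. For large $u$, the ratio $s_0/(2\Lambda)$ exceeds $n^{1/2-\varepsilon}$. $\square$

## 5. Nonnegative Restricted Property below the Threshold

Below $1/3$, Lemma 4 forbids sparse null vectors, so a further construction is needed. We first make every direction of the affine space have many entries of inverse polynomial size. We then convert this into a bound on $\delta^+$.

The first step adapts the rank-one test of Austrin and Khot [14], in the real form developed by Bhattiprolu et al. [15]. We need a quantitative version of the random gadget in [15], and prove it here.

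Suppose that there are $w\ge2$ nonempty tables, each with at most $Q$ entries. Put

$$\Gamma=18wQ,\qquad G=\Gamma^{100},\qquad B=w(2wG)^{200}.$$

Make $B$ copies of every entry, and call the copies arising from one table a *block*. The total number $M$ of copies is at most $(\Gamma G)^{202}$. Let $R$ be a $200w\times M$ matrix with independent entries, each the difference of two independent uniform elements of $\{1,\dots,G\}$. Put $\eta_0=1/(2GM)$.

**Lemma 9.** (i) *With probability at least $1-2/G$, the following holds for $j=1,2$. For any orthonormal $v_1,\dots,v_j\in\ker R$, at least $(j-0.1)w$ indices $a$ satisfy $\sum_iv_i(a)^2\ge\eta_0^2$.*

(ii) *Fix one entry in each table. With probability at least $1/e$, one can choose a copy of each so that the corresponding columns of $R$ sum to zero.*

*Proof.* (i) Suppose that the property fails for $j$. Choose a set $S$ of size $D=\lfloor(j-0.1)w\rfloor$ containing all such indices. Every unit vector $v$ in the span has $\|v_S\|\ge1/2$ and $\|Rv_S\|_\infty\le1/2$. Hence there are $j$ orthonormal vectors supported on $S$ whose images under $R$ have maximum norm at most 1.

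Select one orthonormal $j$-frame in each grid cell of side $1/(DG)$ that contains one. There are at most $(\Gamma G)^{4w}$ selected frames, and one of them has images of maximum norm at most 2.

By the Cauchy–Binet formula, a fixed frame has a $j\times j$ minor of absolute value at least $1/D$. Fix the other entries in a row of $R$. Each of the $j$ remaining entries is then confined to at most $9D\le\Gamma$ integers. So the row qualifies with probability at most $(\Gamma/G)^j$. The failure probability for $j$ is at most

$$\Big[(\Gamma G)^{202(j-0.1)+4}\,(\Gamma/G)^{200j}\Big]^w\le G^{-4w}.$$

(ii) Let $f_i$ be the law of a sum of $i$ independent columns. The characteristic function $\chi$ of a column is nonnegative. Therefore $\max f_i=f_i(0)=\int\chi^i$, the integral being over the torus with its probability measure. Thus $p=f_w(0)\ge(2wG)^{-200w}$, and Hölder's inequality gives $\max f_{w-i}\le p^{1-i/w}$.

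Two choices that agree in $i$ blocks both succeed with probability at most $p^{2-i/w}$. The number $Z$ of successful choices therefore satisfies

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\Big(1+\frac{p^{-1/w}}B\Big)^w\le e .$$

The Cauchy–Schwarz inequality gives $\Pr[Z>0]\ge1/e$. $\square$

**Lemma 10.** *Fix an integer $T\ge1$. A randomized polynomial-time procedure maps $\varphi$ to a rational affine space $\mathcal A$ (possibly empty), an integer $s$, and a rational $\eta\in[N^{-O(1)},1]$ such that:*

(i) *if $\varphi$ is unsatisfiable, every nonnegative point of $\mathcal A$ has more than $2Ns$ nonzero entries;*

(ii) *if $\varphi$ is satisfiable, then with probability at least $N^{-O(1)}$ the space $\mathcal A$ contains a 0/1 point with $s$ ones, and every direction $h$ has at least $Ts$ entries with $|h_i|\ge\eta\|h\|_\infty$.*

*Proof.* Put $\ell=4T^2$ and $d=25\ell$. Apply the construction above to the $w\le N^{100}$ tables of $\mathcal T_d$, and put $s=w^{2\ell}$. If some table is empty, then $\varphi$ is unsatisfiable and we return the empty space. We write $a\lesssim b$ for $a\le N^cb$, where $c$ depends only on $T$.

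Choose $\omega\in\{1,\dots,2M\}^M$ and $\nu\in\{1,\dots,2Mw\}$ uniformly. For $y\in\mathbb R^M$, let $\lambda(y)$ be the sum over the first block. Let $\mathcal U$ be the subspace of all $y$ such that summing the copies of each entry solves $\mathcal T_d(\lambda(y))$, and

$$Ry=0,\qquad\langle\omega,y\rangle=\nu\lambda(y).$$

Let $\mathcal W$ consist of the symmetric matrices $Y$ with columns in $\mathcal U$ and with $Y_{ab}=0$ for distinct $a,b$ in the same block. We give $\mathcal W$ the Frobenius norm. Let $\mathcal A$ consist of the tensors in $\mathcal W^{\otimes\ell}$ that are symmetric in the $\ell$ factors and whose entries sum to $s$.

A nonnegative point of $\mathcal A$ has a nonzero fiber $y\ge0$ in $\mathcal U$, and then $\lambda(y)>0$. If $\varphi$ is unsatisfiable, Lemma 2 gives $\|y\|_0>N^{225\ell}/4>2Ns$. This proves (i).

Now let $\varphi$ be satisfiable. Call a 0/1 vector a *selector* if it has exactly one 1 in each block. With probability at least $1/4$, the conclusion of Lemma 9(i) holds and some selector satisfies all equations not involving $\omega$. By the isolation lemma [16], with probability at least $1/2$ exactly one such selector minimizes $\langle\omega,y\rangle$. The minimum equals $\nu$ with probability $1/(2Mw)$. Assume that all these events occur, so that $\mathcal U$ contains exactly one selector $y^*$. Put $Y^*=y^*y^{*T}$ and let $S$ be its support, so $|S|=w^2$. The rest of the proof has three steps.

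*Step 1. If $Y\in\mathcal W$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$, then $\operatorname{dist}(Y,\mathbb RY^*)\lesssim\sigma_2$.*

We may assume that $Y\ne0$ and that $\kappa=\sigma_2/\sigma_1$ is below a suitable inverse power of $N$, since otherwise $\|Y\|\lesssim\sigma_2$. Let $y\in\mathcal U$ be a unit eigenvector for the eigenvalue $\pm\sigma_1$. Then $|y_ay_b|\le\kappa$ for distinct $a,b$ in the same block.

Some entry of $y$ has magnitude at least $M^{-1/2}$, and the others in its block are $\lesssim\kappa$. Hence $|\lambda(y)|\gtrsim1$. All blocks have sum $\lambda(y)$, so each has one entry of magnitude $\gtrsim1$ and all others $\lesssim\kappa$. Thus $y/\lambda(y)$ is at distance $\lesssim\kappa$ from a selector.

The equations of $\mathcal U$ have integer coefficients of size $\lesssim1$. This selector violates each of them by less than 1, so it satisfies them and equals $y^*$. Consequently $\operatorname{dist}(Y,\mathbb RY^*)\lesssim\sigma_1\kappa+\sigma_2=2\sigma_2$.

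*Step 2. For some $\eta_1\gtrsim1$, every $Y\in\mathcal W$ has at least $3w^2/2$ entries of magnitude at least $\eta_1\operatorname{dist}(Y,\mathbb RY^*)$, and at least $w^2$ entries of magnitude at least $\eta_1\|Y\|$.*

If $\sigma_2>0$, apply Lemma 9(i) to the two leading eigenvectors. It shows that at least $1.9w$ rows of $Y$ have norm at least $\eta_0\sigma_2$. Each such row lies in $\ker R$, so it has at least $0.9w$ entries of magnitude at least $\eta_0^2\sigma_2$. Step 1 gives the first assertion.

The second follows from the first if $\operatorname{dist}(Y,\mathbb RY^*)\ge\|Y\|/(4w)$. Otherwise, all entries in $S$ have magnitude at least $\|Y\|/(2w)$.

*Step 3. Every direction $X$ of $\mathcal A$ with $\|X\|=1$ has at least $Ts$ entries of magnitude $\gtrsim1$.*

Extend $F_0=Y^*/w$ to an orthonormal basis $F_0,F_1,\dots$ of $\mathcal W$. The *degree* of a basis tensor is its number of factors other than $F_0$. Suppose that $X$ has coefficient $a$ on a basis tensor of degree $j$.

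Contracting $X$ with all factors of that tensor but the first gives an element of $\mathcal W$. By Step 2, it has $w^2$ entries of magnitude at least $\eta_1|a|$. If the first factor is not $F_0$, it has $3w^2/2$ such entries, and at least $w^2/2$ of them lie outside $S$. Each of these entries is a coefficient of a slice of $X$, so the argument can be repeated on the remaining factors. Thus the entries of $X$ of magnitude at least $\eta_1^\ell|a|$ include

- (a) at least $(3/2)^js$ entries in total;
- (b) at least $s/2$ entries whose $i$th index lies outside $S$, whenever the $i$th factor is not $F_0$.

The entries of $X$ sum to zero, while those of $F_0^{\otimes\ell}$ sum to $\sqrt s$. Hence $X$ has a coefficient $a$ of positive degree with $|a|\gtrsim1$. Call an entry *large* if its magnitude is at least $\eta_1^\ell|a|$. By symmetry, (b) holds for every $i\le\ell$.

If each large entry has at most $2T$ indices outside $S$, double counting gives at least $\ell s/(4T)=Ts$ large entries. Otherwise some large entry has more than $2T$ such indices. Only basis tensors of degree greater than $2T$ contribute to that entry, so one of them has a coefficient of magnitude $\gtrsim1$. Then (a) gives $(3/2)^{2T}s\ge Ts$ entries of magnitude $\gtrsim1$. This proves (ii). $\square$

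We can now prove the main result.

**Theorem 11.** *Fix an integer $t\ge1$ and $\varepsilon>0$, and assume NP $\ne$ RP. There is $c>0$ such that no randomized polynomial-time algorithm solves the following task with probability at least $1/2$ on every instance: given $A,b,k$ with*

$$\delta^+_{tk}\le\tfrac13-n^{-\varepsilon}\qquad\text{and}\qquad v(P_0)\le k,$$

*find a feasible point with at most $n^ck$ nonzero entries.*

*Proof.* Apply Lemma 10 with $T=4t+1$ to obtain $\mathcal A\subset\mathbb R^p$, $s$ and $\eta$. Reject $\varphi$ if $\mathcal A$ is empty. Put

$$\tau=\frac{\eta}{4p^2},\qquad\zeta=\frac{\tau}{2p},\qquad\gamma=\frac{\zeta^2\eta^2}{6p}.$$

Choose a perfect square $W\ge\max\{5p^2,(2/\gamma)^{1/\varepsilon}\}$ of polynomial size, and set $k=2Ws$. Let $\Phi(x)\in\mathbb R^n$ have the following coordinates:

- for each $j$, $W$ copies of $x_j/\sqrt W$ and one copy of $2-x_j$;
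- for each ordered pair $(i,j)$, the numbers $2+\zeta(x_j+\eta x_i)$ and $2+\zeta(x_j-\eta x_i)$, and two copies of $2-\zeta x_j$.

Describe $\Phi(\mathcal A)$ by the system of Lemma 6 with $\sigma=4/3-\gamma/2$.

If $\varphi$ is unsatisfiable, every feasible point is $\Phi(x)$ for some $x\ge0$ in $\mathcal A$. It therefore has more than $2NsW=Nk$ nonzero entries.

Suppose instead that the event in Lemma 10(ii) occurs. The image of the 0/1 point is feasible and has at most $Ws+5p^2\le k$ nonzero entries. To bound $\delta^+_{tk}$, let $h$ be a direction of $\mathcal A$ with $\|h\|_\infty=1$, and let $z$ be the corresponding direction of $\Phi(\mathcal A)$. Then $\|z\|^2\le2p+10\zeta^2p^2\le3p$. The first family of coordinates contributes zero to $\Psi(z)$, so

$$\Psi(z)=\zeta^2\sum_{i,j}g(\eta h_i,h_j),\qquad g(a,b)=\psi(b+a)+\psi(b-a)-2\psi(b).$$

The function $g$ is odd in $b$. It equals $4|a|b-2b^2$ for $0\le b\le|a|$, and $2a^2$ for $b\ge|a|$. In particular, it has the sign of $b$, and $|g|\le\min\{2a^2,4|ab|\}$.

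Let $|I|\le tk$. We distinguish two cases.

First, suppose that more than $2ts$ entries of $h$ exceed $\tau$. Then at least $W$ entries of $z$ outside $I$ exceed $\tau/\sqrt W$. Also $\Psi(z)\le2\zeta^2p^2=\tau^2/2$. Therefore

$$2\|(z^+)_I\|^2\le\|z\|^2+\Psi(z)-2\tau^2\le\|z\|^2-\tau^2 .$$

Second, suppose that at most $2ts$ entries exceed $\tau$. By Lemma 10(ii), at least $(2t+1)s$ entries $h_j$ are at most $-\eta$. For these $j$ we have $g(\eta h_i,h_j)=-2\eta^2h_i^2$ for every $i$. Entries above $\tau$ contribute at most $2\eta^2h_i^2$ each, and entries in $(0,\tau]$ at most $4\eta\tau$ each. All other contributions are nonpositive. Hence

$$\Psi(z)\le\zeta^2\big(-2s\eta^2\|h\|^2+4p^2\eta\tau\big)\le-\zeta^2\eta^2,$$

and $2\|z^+\|^2\le\|z\|^2-\zeta^2\eta^2$.

In both cases $\|(z^+)_I\|^2\le(\tfrac12-\gamma)\|z\|^2$. Since $n\ge W$, Lemma 6 gives

$$\delta^+_{tk}\le\max\{\sigma-1,\ 1-\sigma(\tfrac12+\gamma)\}\le\tfrac13-\tfrac\gamma2\le\tfrac13-n^{-\varepsilon}.$$

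Finally, $n=N^{O(1)}$, so we may fix $c>0$ with $n^c\le N$. Run the supposed algorithm for its time bound, and accept if it returns a feasible point with at most $Nk$ nonzero entries. An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $N^{-O(1)}$. Repetition places 3SAT in RP. $\square$

**Corollary 12.** *Fix $\varepsilon>0$. Unless NP = RP, no randomized polynomial-time algorithm recovers every nonnegative $k$-sparse $x$ from $(A,Ax,k)$ for all matrices satisfying*

$$\delta^+_{2k}+\theta^+_{k,2k}\le1-n^{-\varepsilon}\qquad\text{and}\qquad\delta_{3k}\le1-n^{-\varepsilon}.$$

*In particular, no such algorithm exists under condition (1).*

*Proof.* Take $t=3$ in Theorem 11. By Lemma 4, both left-hand sides are at most $3\delta^+_{3k}$. $\square$

Thus, unless NP = RP, the coefficient $\sqrt2+1$ in the recovery condition of [2] cannot be lowered to 1, whichever polynomial-time method replaces $(P_1)$.

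## 6. Conclusion

Fixed bounds $\delta$ and $\theta$ on the nonnegative constants have two possible effects away from the boundary $\min\{3\delta,\delta+\theta\}=1$. Below the boundary, they make the linear program relaxation exact once they hold at a sufficiently large multiple of the sparsity. Above it, even if they hold at all orders, they allow no $n^{1-\varepsilon}$ approximation unless P = NP. The nonnegative constants therefore do admit more matrices than the usual ones, as suggested in [2], but the additional matrices include intractable instances.

Two questions remain. For fixed $t$, Proposition 5 needs a margin of order $1/t$ below $1/3$, whereas Theorem 11 gives hardness only for the margin $n^{-\varepsilon}$. We have not decided whether hardness persists at a constant margin. Our matrices also have entries of both signs, and we have not determined the threshold for entrywise nonnegative matrices.
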